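# The price of feedback for counterfactual inference in sequential experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential experiment treats $N$ units over $T$ periods with a policy that reacts to earlier outcomes. We determine how much such a policy can cost an analyst who later wants every unit×time counterfactual mean. The means are an unknown Lipschitz function of $d$-dimensional latent unit and time factors, and assignment probabilities are bounded below. For $N=T=n$, the minimax entrywise error is $n^{-1/\max(d+2,\,2d)}$ up to logarithms. It improves to $n^{-1/(d+2)}$, the rate under complete randomization, if the assignment probabilities are logged, or the policy ignores outcomes, or the policy cannot foresee the time factors. Thus adaptivity has a polynomial price when $d\ge3$, and only when all three safeguards fail. The same mechanism turns a model error of size $\varrho$ into an estimation error of order $\sqrt\varrho$, even in a rank-one model. One estimator attains all these rates under policies that pool data across units.

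## 1. Introduction

Mobile health trials and other digital experiments often assign treatments with a learning algorithm [14]. After the study, one would like to know how each participant would have responded to each treatment at each time. Fix one treatment, and let $A_{it}\in\{0,1\}$ indicate whether unit $i\in[N]$ receives it at time $t\in[T]$. Its potential outcome is
$$Y_{it}=\theta_{it}+\varepsilon_{it},\qquad\text{observed only if }A_{it}=1 .$$
The target is the whole matrix $\Theta=(\theta_{it})$. Differences across treatments then give unit×time treatment effects.

Much of the work on adaptively collected data concerns averages and uses known assignment probabilities, as in [10]. Dwivedi, Tian, Tomkins, Klasnja, Murphy and Shah [7] gave guarantees for single entries under an unknown policy that may pool data across units. They assume $\theta_{it}=f(u_i,v_t)$ with i.i.d. latent factors and analyze nearest neighbors. For Lipschitz $f$, their bound on the absolute error is at best of order $T^{-1/(2d+4)}$ [7, Thm. 4.1].

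Their analysis isolates a basic difficulty. The noise at time $t$ affects later assignments, and hence affects which units later appear to be neighbors. They pay for this with an extra term that vanishes for non-adaptive policies. They leave open what an arbitrary estimator can achieve [7, Sec. 3.3], and how to handle pooled policies when the time factors are not i.i.d. [7, App. G.3]. We ask whether the extra term reflects a real loss of information.

**Contributions.** We answer this question up to logarithmic factors, for a fixed lower bound on the assignment probabilities. Let $n=\min(N,T)$ and $\bar n=\max(N,T)$, and allow each mean to deviate from the factor model by $\varrho\ge0$. The minimax entrywise error is
$$\underbrace{n^{-1/(d+2)}+\varrho}_{\text{complete randomization}}\;+\;\underbrace{\sqrt{\bar n^{-1/d}+\varrho}}_{\text{price of feedback}}. \tag{1}$$

- Theorem 2 shows that no estimator avoids the second term. A policy can use model detail too fine to be learned to erase the evidence in earlier outcomes.
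- Theorem 1 attains (1) for every pooled policy, with no independence assumption on the factors.
- Theorem 1 also removes the second term under any one of three safeguards. One of them holds in the continuous-factor setting of [7], where for $N\asymp T$ the rate improves from $T^{-1/(2d+4)}$ to the optimal $T^{-1/(d+2)}$.

These are information-theoretic results. Our estimator takes exponential time.

**Related work.** For non-linear factor models without feedback, [19] bounds the mean squared error of two-sided nearest neighbors. Deaner, Hsiang and Zeleneev [5] obtain near-optimal pointwise rates from a long and informative pre-treatment history. Selection on both latent factors and past outcomes is studied in [1, 21], also with a long pre-treatment history. In short panels, feedback and heterogeneity together can destroy identification [3, 2]. Theorem 2 is a quantitative counterpart for long panels. Two conceptual relatives are Lattimore's lower bound for regression with adaptive covariates [12], and the finding of [16] that a seemingly helpful adversary can make community recovery harder. We know of no earlier result that identifies the second term of (1).

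**Organization.** Section 2 gives the model and the estimator, Section 3 the results, and Section 4 open questions. All proofs are in the appendices.

**Notation.** Bold letters denote sets and plain letters their sizes, as in $I=|\mathbf I|$. We put $L=\log^3\bar n$. The positive constants $C,c$ depend only on the parameters $d,p,\kappa$ below. We write $\asymp_{\log}$ for equality up to constants and powers of $\log\bar n$. Empty maxima and $0/0$ are zero.

## 2. Problem set-up and algorithm

### 2.1 Sequential policy

**Assumption 1** (Policy and noise). There is a filtration $(\mathcal F_t)_{t=0}^T$ such that $\Theta$ and the latent factors are $\mathcal F_0$-measurable and $(A_{it},\varepsilon_{it})_{i\in[N]}$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, these $2N$ variables are independent, and
$$\pi_{it}=\mathbb P(A_{it}=1\mid\mathcal F_{t-1})\ge p>0 .$$
Each $\varepsilon_{it}$ has the same fixed, unknown conditional law, with $\mathbb E e^{\gamma\varepsilon}\le e^{\gamma^2/2}$ for all real $\gamma$.

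The policy may use the past outcomes of all units. It may also use the latent factors, as a contextual bandit does when its contexts are unavailable to the analyst.

### 2.2 Non-parametric factor model

**Assumption 2** (Approximate factorization). There are $u_i,v_t\in[0,1]^d$ and a fixed unknown function $f$ with $|\theta_{it}-f(u_i,v_t)|\le\varrho\le1$. Moreover $|f|\le1$ and
$$|f(u,v)-f(u',v')|\le\|u-u'\|_\infty+\|v-v'\|_\infty .$$

Split the units into two halves, and the times into six consecutive blocks whose lengths differ by at most one.

**Assumption 3** (Spread-out factors). With probability at least $1-1/n$, every dyadic cube of side $h\ge n^{-1/(d+2)}$ contains at least $\kappa Nh^d$ unit factors from each half and at least $\kappa Th^d$ time factors from each block.

The factors may be deterministic or dependent. We impose no rank or injectivity condition on $f$.

The three safeguards are as follows.

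- **(C1) Logging.** The analyst observes the $\pi_{it}$.
- **(C2) No feedback.** The arrays $A$ and $\varepsilon$ are independent given $\mathcal F_0$.
- **(C3) No foresight.** Here $\varrho=0$. Let $\mathcal G_t$ be generated by all unit factors, the time factors and noise before $t$, and the assignments up to and including $t$. For some probability measure $\mu$, the law of each $v_t$ given $\mathcal G_t$ lies between $\kappa\mu$ and $\mu/\kappa$.

### 2.3 Algorithm

The input is a bandwidth $h\in\{1,\frac12,\frac14,\dots\}$. Put $m=\lfloor\kappa nh^d\rfloor$ and $\tau=h\log\bar n$. Ties and other choices are resolved by fixed measurable rules.

**Step 1: Thin the data in time order.** A *test* $G$ consists of:

- nonempty sets $\mathbf I\subset[N]$ and $\mathbf J\subset[T]$;
- maps $\iota:\mathbf I\to[k]$ and $\iota':\mathbf J\to[l]$, with $k\le I$ and $l\le J$;
- signs $\alpha_j$, $\beta_s$ and a sign matrix $S\in\{\pm1\}^{k\times l}$.

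Set $G_{js}=\alpha_j\beta_sS_{\iota(j)\iota'(s)}$ on $\mathbf I\times\mathbf J$, and $G_{js}=0$ elsewhere. With $K_G=6(I+J)\log\bar n+kl$ and $\eta_G=\sqrt{8K_G/(IJ)}$, define
$$\Phi_t=\sum_G\exp\Big(-K_G+\sum_{s\le t}\sum_j\big[\eta_GG_{js}(W_{js}-p)-\eta_G^2G_{js}^2/8\big]\Big).$$
For $t=1,\dots,T$, choose the binary vector $W_{\cdot t}\le A_{\cdot t}$ that minimizes $\Phi_t$. Under (C1), instead keep each observation with probability $p/\pi_{js}$, using independent coins, and let $W_{js}$ indicate that it was kept.

To estimate $\theta_{it}$, let $\mathbf N_2$ be the half containing $i$ and $\mathbf N_1$ the other half. Let $\mathbf T_1<\mathbf T_2<\mathbf T_3$ be the first three blocks or the last three, whichever triple does not contain $t$.

**Step 2: Find coherent groups of units.** An $m$-subset $\mathbf I\subset\mathbf N_1$ is *coherent* if some $y^{\mathbf I}\in[-1,1]^{\mathbf T_1}$ satisfies
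$$\Big|\frac1{m^2}\sum_{j\in\mathbf I,\,s\in\mathbf J}\alpha_j\beta_sW_{js}(Y_{js}-y^{\mathbf I}_s)\Big|\le3h \tag{2}$$
for all $m$-subsets $\mathbf J\subset\mathbf T_1$ and all $\alpha_j,\beta_s\in[-1,1]$. Fix one such $y^{\mathbf I}$ for each coherent group. Let $\|y\|_{(m)}$ be the mean of the $m$ largest values of $|y_s|$, $s\in\mathbf T_1$. Choose a maximal family $\mathcal I$ of coherent groups whose distinct members satisfy $\|y^{\mathbf I}-y^{\mathbf I'}\|_{(m)}>200h/p^2$.

**Step 3: Find neighbors in time.** Let $\bar Y_{\mathbf Is}=\sum_{j\in\mathbf I}A_{js}Y_{js}/\sum_{j\in\mathbf I}A_{js}$. For $a\in\mathbf T_2$ and $s\in\mathbf T_3$, put
$$\hat D_{as}=\max_{\mathbf I\in\mathcal I}|\bar Y_{\mathbf Ia}-\bar Y_{\mathbf Is}|,\qquad \ell_{as}=e^{-\hat D_{as}/h},\qquad Z_a=\sum_{s\in\mathbf T_3}\ell_{as},\qquad\lambda_{as}=\frac{\ell_{as}}{Z_a}.$$

**Step 4: Build candidate columns.** For $j\in\mathbf N_2$ and $a\in\mathbf T_2$, with sums over $s\in\mathbf T_3$, put
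$$\tilde x_{ja}=\frac{\sum_s\lambda_{as}A_{js}Y_{js}}{\sum_s\lambda_{as}A_{js}},\qquad \hat x_{ja}=\tilde x_{ja}+\frac1p\sum_s\lambda_{as}W_{js}(Y_{js}-\tilde x_{ja}).$$

**Step 5: Select a candidate.** For $a,b\in\mathbf T_2$, let $\langle\cdot\rangle_{ab}$ be the average over $j\in\mathbf N_2$ with weights proportional to $A_{jt}\exp((\hat x_{ja}-\hat x_{jb})/\tau)$. Choose
$$\hat a\in\arg\min_{a'\in\mathbf T_2}\ \max_{a,b\in\mathbf T_2}\big|\langle Y_{\cdot t}-\hat x_{\cdot a'}\rangle_{ab}\big| ,$$
and return $\hat\theta_{it}=\hat x_{i\hat a}$, clipped to $[-2,2]$.

Several ingredients are classical. Step 1 is a pessimistic-estimator argument [17], related to online thinning [6] and to reweighting against a semi-random adversary [4]. Its logged version is rejection sampling of bandit logs, as in [13]. Step 2 uses a cut norm [9], Step 4 an augmented weighting formula [18], and Step 5 a minimum-distance rule [20].

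### 2.4 Two illustrative examples

**Example 1** (Independent factors). The unit and time factors are exogenous and i.i.d., with densities bounded below on $[0,1]^d$. The model is exact, and the policy depends only on the observed history. This is the non-linear model of [7] with continuous factors, i.i.d. noise and a fixed exploration floor. Assumption 3 holds for small $\kappa$ and large $n$ by Chernoff's bound, and (C3) holds.

**Example 2** (Calendar effects). Keep Example 1, but let $(v_t)$ be an unknown deterministic sequence satisfying Assumption 3. A policy that depends on the date can now be aligned with $v_t$, and (C3) fails.

## 3. Main results

### 3.1 Non-asymptotic guarantee at the unit×time level

**Theorem 1** (Upper bound). Let Assumptions 1–3 hold, and let $h\ge\max\{(2L/(\kappa n))^{1/(d+2)},\varrho\}$. With probability at least $1-C/n$, simultaneously for all $i$ and $t$,
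$$|\hat\theta_{it}-\theta_{it}|\le C(h+\chi)\log^2\bar n,\qquad\text{where}\quad\chi=\frac{\bar n^{-1/d}+\varrho}{h}.$$
One may take $\chi=0$ for all $t$ in the last three blocks. Under any one of (C1), (C2) and (C3), one may take $\chi=0$ for all $t$.

See Appendix A for the proof. The quantity $\bar n^{-1/d}+\varrho$ is the size of the detail in $\Theta$ that can vary freely from entry to entry. Balancing $h$ against $\chi$ produces its square root.

### 3.2 The price of feedback is unavoidable

**Theorem 2** (Lower bound). Let $p\le1/4$ and $\kappa\le1/100$. Fix a unit $i$, a time $t\le T/12$, and any estimator $\hat\theta_{it}$ based on the assignments and observed outcomes. In each case below, for all large $n$, some experiment satisfying Assumptions 1–3 has
$$\mathbb P(|\hat\theta_{it}-\theta_{it}|\ge\Delta)\ge1/3 .$$

- **(a)** For any $d\ge1$, take $\Delta=c\sqrt\varrho\,\log^{-3/4}\bar n$. Here $\Theta$ is deterministic and entrywise within $\varrho$ of a rank-one matrix.
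- **(b)** For $d\ge3$, take $\Delta=c\,\bar n^{-1/(2d)}\log^{-3/4}\bar n$. Here $\Theta$ is deterministic and the factor model is exact.
- **(c)** For $d\ge3$, $\bar n\le n^{2d/(d+2)}$ and fixed $\epsilon\in(0,1/5]$, take $\Delta=\bar n^{-1/(2d)-\epsilon}$. Here the factor model is exact and the unit factors are i.i.d.

In all cases the noise is standard Gaussian, the time factors are deterministic, and $\pi_{js}\in[1/4,3/4]$ is a function of the observed history. In (a) and (b) the policy does not pool across units.

See Appendix B for the proof. Part (c) shows that the policy need not be told the unit factors.

### 3.3 Minimax rates

Define $\mathfrak R=\inf_{\hat\Theta}\sup\mathbb E\max_{i,t}|\hat\theta_{it}-\theta_{it}|$, where the supremum is over experiments satisfying Assumptions 1–3. Define $\mathfrak R_1,\mathfrak R_2,\mathfrak R_3$ in the same way under (C1), (C2) and (C3).

**Corollary 1.** For fixed $p\le1/4$ and $\kappa\le1/100$, and all large $n$,
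$$\mathfrak R\asymp_{\log}n^{-1/(d+2)}+\sqrt{\bar n^{-1/d}+\varrho},$$
whereas
$$\mathfrak R_1\asymp_{\log}\mathfrak R_2\asymp_{\log}n^{-1/(d+2)}+\varrho,\qquad\mathfrak R_3\asymp_{\log}n^{-1/(d+2)} .$$

See Appendix C for the proof.

### 3.4 Discussion

**Sample size.** Take $N=T$, $\varrho=0$ and $d\ge3$. Up to logarithms, accuracy $\Delta$ needs $N=\Delta^{-(d+2)}$ with a safeguard and $N=\Delta^{-2d}$ without one. For large $d$, the required size is almost squared.

**Logging.** Under (C2), assignment may depend arbitrarily on the latent factors, and logs do not improve the rate. Under (C3), assignment may depend arbitrarily on past outcomes, and again logs do not improve the rate. When the two kinds of dependence are combined, logs give a polynomial gain.

**Burn-in.** The second half of the study never pays the price, because its neighbors can be learned from the past. This is consistent with the role of long pre-treatment histories in [1, 21].

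**Intervals.** Theorem 1 gives a simultaneous band for $\Theta$ that is valid for every policy. Its width is optimal up to logarithms. For instance, apply Theorem 2 to the midpoint of any interval with uniform 90% coverage. In some experiment its half-width is at least $\Delta$ with probability at least $1/3-1/10$.

### 3.5 Proof sketch

**Hiding a column.** Give unit $j$ a trait $x_j\in[-H,H]$, and let $\theta_{jt}=\omega x_j$ for an unknown sign $\omega$. Column $t$ alone says nothing about $\omega$. The evidence lies in the correlation between $Y_{jt}$ and the trait, which is measured later. Given $Y_{jt}$, however, the law of $x_j$ moves by only about $H^2$. If later means contain unlearnable detail of size $H^2$, the policy can select on that detail and shift each apparent trait back. The correlation then disappears.

**Limiting the damage.** Step 1 balances the retained entries against every pattern of moderate complexity. The policy can then perturb the candidate columns by only about $h^2+\bar n^{-1/d}+\varrho$ on average. Step 5 magnifies this by $1/h$.

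The rest of each weight in Step 5 still depends on the noise at time $t$. Because the weights are exponentials, this part factors into a martingale and a vector from a class of small complexity. We show that their product has almost no correlation with that noise. This replaces the sandwich argument of [7].

## 4. Conclusion

An unknown adaptive policy can destroy information about unit×time counterfactuals, even when it assigns both treatments with probability at least $1/4$. The loss is the square root of the unlearnable detail in the model, and any one of three safeguards prevents it.

Several questions remain. The method of [7] runs in polynomial time and allows the exploration floor to decay, while ours does neither. We have not determined the sharp dependence on $p$, the best polynomial-time rate, or the rates for smoother $f$ and non-identically distributed noise.

## Appendix A. Proof of Theorem 1

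We may assume that $\bar n$ exceeds any fixed constant, since otherwise the probability bound is vacuous. Fix one of the four choices of $(\mathbf N_1,\mathbf N_2,\mathbf T_1,\mathbf T_2,\mathbf T_3)$, and work on the event of Assumption 3. Probabilities are conditional on $\mathcal F_0$, except in the argument for (C3).

A *cell* is the set of units in one half, or times in one block, whose factors lie in one dyadic cube of side $h$. Every cell has at least $m$ members, and
$$mh^2\ge L. \tag{3}$$
A nonnegative vector is *flat* if its entries on each cell are within a constant factor of one another. A flat probability vector has entries at most $C/m$.

An event is *negligible* if its probability is at most $Ce^{-cL}$. A union of $e^{C\log^2\bar n}$ negligible events is negligible, and we discard such unions without comment. We use Azuma's inequality in this form: if martingale differences are conditionally sub-Gaussian with parameters $b_k$ fixed in advance, their sum exceeds $(L\sum_kb_k^2)^{1/2}$ in absolute value with probability at most $2e^{-L/2}$.

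Within a period, we reveal first the assignments and any thinning coins, then the noise of $\mathbf N_1$, and then the noise of $\mathbf N_2$ one unit at a time. Thus $W_{js}$ is known before $\varepsilon_{js}$. For $j\in\mathbf N_2$, so is $\ell_{as}$.

By the Azuma–Hoeffding inequality and $m\ge L$, we may assume *overlap*: each unit is treated in at least a $p/2$ fraction of each time cell, and at each time at least a $p/2$ fraction of each unit cell is treated.

We need four lemmas.

**Lemma 1** (Balance). With probability at least $1-\bar n^{-2}$, the following holds for all $\mathbf I,\mathbf J$ with $I,J\ge m$ and all $\alpha_j,\beta_s,S_{js}\in[-1,1]$. If $S$ has $k$ distinct rows and $l$ distinct columns, then
$$\frac1{IJ}\Big|\sum_{j\in\mathbf I,\,s\in\mathbf J}(W_{js}-p)\alpha_j\beta_sS_{js}\Big|\le\frac h2+\sqrt{\frac{kl}{IJ}}. \tag{4}$$

From now on we work on this event. For constant $S$, the right side of (4) is at most $h$. Summing over pairs of cells gives, for flat $w$ on $\mathbf N_2$ and flat $\lambda$ on $\mathbf T_3$,
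$$\Big|\sum_{j,s}(W_{js}-p)\alpha_j\beta_s\Big|\le Ch\|w\|_1\|\lambda\|_1\qquad\text{whenever }|\alpha_j|\le w_j,\ |\beta_s|\le\lambda_s. \tag{5}$$

Define $D(v,v')=\sup_u|f(u,v)-f(u,v')|$ and $D_{as}=D(v_a,v_s)$. Since $\varrho\le h$, we have $|\theta_{js}-\theta_{ja}|\le D_{as}+2h$.

**Lemma 2** (Distances). Outside a negligible event, $|\hat D_{as}-D_{as}|\le C_1h$ for all $a\in\mathbf T_2$ and $s\in\mathbf T_3$, where $C_1$ depends only on $p$.

Expanding Step 4 gives $\hat x_{ja}=\theta_{ja}+g_{ja}+\zeta_{ja}+\delta_{ja}$, where
$$g_{ja}=\sum_s\lambda_{as}(\theta_{js}-\theta_{ja}),\quad\zeta_{ja}=\frac1p\sum_s\lambda_{as}W_{js}\varepsilon_{js},\quad\delta_{ja}=\frac1p\sum_s\lambda_{as}(W_{js}-p)(\theta_{js}-\tilde x_{ja}).$$

**Lemma 3** (Candidate columns). Outside a negligible event, $|g_{ja}|$, $|\zeta_{ja}|$ and $|\delta_{ja}|$ are at most $C\tau$ for all $j,a$. Moreover, for every $a$ and every flat probability vector $w$ on $\mathbf N_2$,
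$$\sum_jw_j|\delta_{ja}|\le C\tau(h+\chi). \tag{6}$$
Under (C1) or (C3), this holds with $\chi=0$.

**Lemma 4** (Decoupling). Outside a negligible event, for all $a,b\in\mathbf T_2$ and $t\notin\mathbf T_1\cup\mathbf T_2\cup\mathbf T_3$,
$$|\langle\varepsilon_{\cdot t}\rangle_{ab}|\le\eta:=C\sqrt L\,(h+\chi).$$
This holds with $\chi=0$ if $t$ comes after $\mathbf T_3$, or under any of (C1)–(C3).

**Completing the proof.** Choose $a^\star\in\mathbf T_2$ with $v_{a^\star}$ in the same cube as $v_t$. By Lemma 3, $\|\hat x_{\cdot a^\star}-\theta_{\cdot t}\|_\infty\le C\tau$. The objective of Step 5 is therefore at most $C\tau+\eta$ at $a^\star$, and hence at $\hat a$. So $x=\hat x_{\cdot\hat a}-\hat x_{\cdot a^\star}$ satisfies
$$|\langle x\rangle_{ab}|\le C\tau+2\eta\qquad\text{for all }a,b.$$

For $(a,b)=(\hat a,a^\star)$, the weights are proportional to $A_{jt}e^{x_j/\tau}$. Their entropy is at most $\log N$, so
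$$\langle x\rangle_{\hat aa^\star}\ge\tau\log\sum_jA_{jt}e^{x_j/\tau}-\tau\log N\ge\max_{j:A_{jt}=1}x_j-\tau\log N .$$
Every unit cell has a treated member at time $t$, and $x$ varies by at most $C\tau$ on a cell. Hence $\max_jx_j\le C\tau\log\bar n+2\eta$. The pair $(a^\star,\hat a)$ bounds $-x$ in the same way. Since $\tau\log\bar n=h\log^2\bar n$ and $\sqrt L\le\log^2\bar n$, the theorem follows. ∎

### A.1 Proof of Lemma 1

There are at most $\exp(3(I+J)\log\bar n+kl)$ tests with given $(I,J,k,l)$. Hence $\Phi_0\le\bar n^4\cdot\bar n^{-6}=\bar n^{-2}$.

Let $W'_{\cdot t}$ keep each observation with probability $p/\pi_{jt}$. Given the past, its entries are i.i.d. Bernoulli$(p)$. By Hoeffding's lemma, the choice $W_{\cdot t}=W'_{\cdot t}$ gives $\mathbb E[\Phi_t\mid\text{past}]\le\Phi_{t-1}$. Since $W'_{\cdot t}\le A_{\cdot t}$, the minimizer in Step 1 does at least as well on every sample path, although it never uses $\pi$.

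In both versions $\Phi_t$ is thus a supermartingale. By Markov's inequality, $\Phi_T\le1$ with probability at least $1-\bar n^{-2}$. On that event every test satisfies
$$\sum_{j,s}G_{js}(W_{js}-p)\le\frac{K_G}{\eta_G}+\frac{\eta_GIJ}8=\sqrt{K_GIJ/2}.$$
The tests are closed under negation, and multilinearity extends the bound from signs to $[-1,1]$. After division by $IJ$, the bound is at most $3\sqrt{\log\bar n/m}+\sqrt{kl/(IJ)}$. Now use (3). ∎

### A.2 Proof of Lemma 2

For fixed $m$-sets $\mathbf I,\mathbf J$ and fixed signs, the martingale $m^{-2}\sum\alpha_j\beta_sW_{js}\varepsilon_{js}$ exceeds $h$ in absolute value with probability at most $2e^{-m^2h^2/2}\le2e^{-mL/2}$. There are at most $(2\bar n)^{2m}$ choices. So we may assume that the noise contributes at most $h$ to every sum in (2).

It follows that any $m$ units from one cell of $\mathbf N_1$ form a coherent group: take $y_s=f(u,v_s)$ for a point $u$ of their cube.

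**Step (i): Coherent groups are nearly homogeneous.** For coherent $\mathbf I$, let $F_{\mathbf I}(v)=m^{-1}\sum_{j\in\mathbf I}f(u_j,v)$. With $f(u_j,v_s)$ in place of $Y_{js}$, inequality (2) holds with bound $5h$.

Fix $v$, and take $\mathbf J$ inside the cell of $\mathbf T_1$ whose cube contains $v$. Replacing $f(u_j,v_s)$ by $f(u_j,v)$ costs $h$. Replacing $W_{js}$ by $p$ then costs $2h$, by two uses of (4). Take $\beta\equiv1$ and optimize over $\alpha$. This gives $m^{-1}\sum_{j\in\mathbf I}|f(u_j,v)-\bar y|\le8h/p$, where $\bar y$ is the mean of $y^{\mathbf I}$ on $\mathbf J$. Hence
$$\frac1m\sum_{j\in\mathbf I}|f(u_j,v)-F_{\mathbf I}(v)|\le\frac{16h}p\qquad\text{for every }v. \tag{7}$$

Now take any $\mathbf J$ and $\alpha\equiv1$. Replacing $f(u_j,v_s)$ by $F_{\mathbf I}(v_s)$ costs $16h/p$. Replacing $W_{js}$ by $p$ costs $2h$. Optimizing over $\beta$ and $\mathbf J$ gives
$$\|y^{\mathbf I}-(F_{\mathbf I}(v_s))_s\|_{(m)}\le23h/p^2. \tag{8}$$

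**Step (ii): The family $\mathcal I$ is small.** Let $q$ be the least odd integer above $9\log\bar n$. Draw $q$ members of a coherent $\mathbf I$ independently and uniformly. By (7), Markov's inequality and Hoeffding's inequality, the median of their values $f(u_j,v_s)$ is within $64h/p$ of $F_{\mathbf I}(v_s)$, except with probability $e^{-q/8}<1/\bar n$. So some $q$-tuple works for all $s\in\mathbf T_1$.

If one tuple works for two groups, then (8) gives $\|y^{\mathbf I}-y^{\mathbf I'}\|_{(m)}\le174h/p^2$. They cannot both belong to $\mathcal I$. Thus $|\mathcal I|\le\bar n^q\le e^{C\log^2\bar n}$.

**Step (iii): The family represents every unit factor.** Given $u$, let $\mathbf I_0$ consist of $m$ units of $\mathbf N_1$ from its cube. By maximality and (8), some $\mathbf I\in\mathcal I$ has $\|(F_{\mathbf I}(v_s)-F_{\mathbf I_0}(v_s))_s\|_{(m)}\le Ch$. Both functions are 1-Lipschitz, and every cube contains $m$ time factors from $\mathbf T_1$. Therefore $\sup_v|F_{\mathbf I}(v)-f(u,v)|\le Ch$. It follows that
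$$D_{as}-Ch\le\max_{\mathbf I\in\mathcal I}|F_{\mathbf I}(v_a)-F_{\mathbf I}(v_s)|\le D_{as}.$$

The family $\mathcal I$ is determined by the end of $\mathbf T_1$. By Step (ii) and a conditional union bound, for all $\mathbf I\in\mathcal I$ and all later $s$,
$$\sum_{j\in\mathbf I}A_{js}\ge pm/2\qquad\text{and}\qquad\Big|\sum_{j\in\mathbf I}A_{js}\varepsilon_{js}\Big|\le\sqrt{mL}\le mh .$$
Together with (7), these give $|\bar Y_{\mathbf Is}-F_{\mathbf I}(v_s)|\le Ch$. The lemma follows. ∎

### A.3 Proof of Lemma 3

Put $Z_a^\star=\sum_{s\in\mathbf T_3}e^{-D_{as}/h}$ and $\lambda^\star_{as}=e^{-D_{as}/h}/Z_a^\star$. These are $\mathcal F_0$-measurable, $Z_a^\star\ge m/e$, and $\lambda^\star_{a\cdot}$ is flat. By Lemma 2, $Z_a$ and $\lambda_{as}$ are within constant factors of $Z_a^\star$ and $\lambda^\star_{as}$. Terms with $D_{as}>2\tau$ have $e^{-D_{as}/h}\le\bar n^{-2}$, so
$$\sum_s\lambda_{as}(D_{as}+2h)\le C\tau. \tag{9}$$

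In every martingale below, we replace $\ell_{as}$ by
$$\ell^\circ_{as}=\min\{\ell_{as},\,e^{C_1-D_{as}/h}\}.$$
This obeys its upper bound surely, and it equals $\ell_{as}$ on the event of Lemma 2.

Azuma's inequality bounds $|\sum_s\ell^\circ_{as}A_{js}\varepsilon_{js}|$ and $|\sum_s\ell^\circ_{as}W_{js}\varepsilon_{js}|$ by $C\sqrt{LZ_a^\star}\le ChZ_a^\star$. Overlap and flatness give $\sum_s\lambda_{as}A_{js}\ge c$. With (9), we get $|\tilde x_{ja}-\theta_{ja}|\le C\tau$, and then the first claim of the lemma.

To prove (6), let $\alpha_j=w_j\operatorname{sign}(\delta_{ja})$. We must bound
$$\sum_{j,s}\alpha_j\lambda_{as}(W_{js}-p)(\theta_{js}-\tilde x_{ja}). \tag{10}$$

**General policies.** Fix a unit cell $\mathbf I$ and a time cell $\mathbf J$. Let $f^{(r)}_{js}$ be $f$ evaluated at the centers of the dyadic cubes of side $2^{-r}h$ that contain $u_j$ and $v_s$. On $\mathbf I\times\mathbf J$ the value $f^{(0)}$ is constant, and
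$$\theta_{js}-\tilde x_{ja}=[\theta_{js}-f(u_j,v_s)]+[f^{(0)}-\tilde x_{ja}]+\sum_{r\ge1}\big[f^{(r)}_{js}-f^{(r-1)}_{js}\big].$$

The first bracket contributes at most $\varrho$ to (10) in total.

The second bracket depends only on $j$ within the rectangle, and its size is at most $C\tau+\min_{s\in\mathbf J}D_{as}$. By (4), flatness and (9), its total contribution is at most $Ch\tau$.

The $r$th term of the series is bounded by $2^{-r}h$. It has at most $\min(2^{rd},I)$ distinct rows and $\min(2^{rd},J)$ distinct columns. Put $M=\max(I,J)$, so $M\ge\kappa\bar nh^d$. By (4), the series contributes at most
$$C\Big(\sum_{j\in\mathbf I}w_j\Big)\Big(\sum_{s\in\mathbf J}\lambda_{as}\Big)\sum_{r\ge1}2^{-r}h\Big(h+\sqrt{\min(1,2^{rd}/M)}\Big).$$
For $2^{rd}\le M$, the quantity $2^{-r}\sqrt{2^{rd}/M}$ is monotone in $r$, so it is at most $M^{-1/2}+M^{-1/d}$. There are at most $\log_2M$ such $r$. The remaining values of $2^{-r}$ sum to at most $2M^{-1/d}$. The sum over $r$ is therefore at most $C\tau(h+\bar n^{-1/d}/h)$. Summing over rectangles proves (6).

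For (C1) and (C3), write $\theta_{js}-\tilde x_{ja}=(\theta_{js}-\theta_{ja})+(\theta_{ja}-\tilde x_{ja})$. By (5), the second part contributes at most $Ch\tau$ to (10). It remains to show
$$\Big|\sum_j\alpha_j\sum_s(W_{js}-p)X_{js}\Big|\le Ch\tau Z_a^\star,\qquad\text{where }X_{js}=\ell^\circ_{as}(\theta_{js}-\theta_{ja}). \tag{11}$$
Note that $X_{js}^2\le Ch^2e^{-D_{as}/h}$.

**Under (C1).** Given the past and the data of $\mathbf N_1$ at time $s$, the variable $X_{js}$ is known and $W_{js}$ is Bernoulli$(p)$. Azuma's inequality bounds each inner sum in (11) by $Ch\sqrt{LZ_a^\star}\le Ch^2Z_a^\star$.

**Under (C3).** We use the filtration $(\mathcal G_s)$, for which $W_{\cdot s}$ is $\mathcal G_s$-measurable. Let $\nu=T\int e^{-D(v_a,v)/h}\,d\mu(v)$, which is known before $\mathbf T_3$.

The terms of $Z_a^\star$ lie in $[0,1]$, and their conditional means sum to at least $\kappa\nu/7$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $Z_a^\star\ge\kappa\nu/14-L$ except with probability $e^{-L}$. Hence $\nu\le CZ_a^\star$.

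Let $\bar X_{js}=\mathbb E[X_{js}\mid\mathcal G_s]$. The martingale $\sum_s(W_{js}-p)(X_{js}-\bar X_{js})$ has increments at most $Ch$ and predictable variance at most $Ch^2\nu$. By Freedman's inequality [8], outside a negligible event its size is at most
$$C(h\sqrt{\nu L}+hL)\le Ch^2Z_a^\star .$$

For the predictable part, condition first on $v_s$. This gives
$$\bar X_{js}=\int\rho_s(v)\,[f(u_j,v)-f(u_j,v_a)]\,d\mu(v),\qquad0\le\rho_s(v)\le Ce^{-D(v_a,v)/h},$$
where $\rho_s$ does not depend on $j$. For each fixed $v$, the integrand is a function of $j$ times a function of $s$. So (5) applies under the integral, and
$$\Big|\sum_{j,s}\alpha_j(W_{js}-p)\bar X_{js}\Big|\le ChT\int D(v_a,v)e^{-D(v_a,v)/h}\,d\mu(v)\le Ch(\tau\nu+1/\bar n)\le Ch\tau Z_a^\star .$$
This proves (11). ∎

### A.4 Proof of Lemma 4

Fix $a,b,t$. Let $w^\star$ be the probability vector on $\mathbf N_2$ proportional to $\exp((\theta_{ja}-\theta_{jb})/\tau)$. It is flat and $\mathcal F_0$-measurable. Put $g_j=(g_{ja}-g_{jb})/\tau$, and define $\zeta_j$ and $\delta_j$ likewise. All three are bounded by $C$. With $\xi_j=A_{jt}\varepsilon_{jt}$,
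$$\langle\varepsilon_{\cdot t}\rangle_{ab}=\frac{\sum_jw_j^\star\xi_je^{g_j+\zeta_j+\delta_j}}{\sum_jw_j^\star A_{jt}e^{g_j+\zeta_j+\delta_j}}. \tag{12}$$
By overlap, the denominator is at least $c$. So each normalized weight is at most $C/m$.

If $t$ comes after $\mathbf T_3$, or if (C2) holds, then $\varepsilon_{\cdot t}$ is independent of the weights. In those cases (12) has size at most $C\sqrt{L/m}\le Ch$.

Now suppose that $t$ comes before $\mathbf T_1$. We may assume $\max_j|\xi_j|\le\sqrt L$.

**Step (i): Make the coefficients predictable.** Consider integers $z_a,z_b\le T$ with $z_a\ge e^{-C_1}Z_a^\star$ and $z_b\ge e^{-C_1}Z_b^\star$. Define
$$\gamma_s=\frac1{p\tau}\Big(\frac{\ell^\circ_{as}}{z_a}-\frac{\ell^\circ_{bs}}{z_b}\Big),\qquad\text{so that}\quad|\gamma_s|\le\bar\gamma_s:=\frac{C(\lambda^\star_{as}+\lambda^\star_{bs})}\tau .$$
By (3), both $\max_s\bar\gamma_s$ and $\sum_s\bar\gamma_s^2$ are at most $1/L$.

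We prove the probability bounds below for each fixed pair $(z_a,z_b)$ and take a union bound. We then use them with $z_a=\lceil Z_a\rceil$ and $z_b=\lceil Z_b\rceil$. For this pair, $|\zeta_j-\sum_s\gamma_sW_{js}\varepsilon_{js}|\le C/m$.

**Step (ii): Extract an exponential martingale.** Let $\psi(\gamma)=\log\mathbb Ee^{\gamma\varepsilon}$, which lies in $[0,\gamma^2/2]$. Define
$$E_{j,s}=\exp\sum_{s'\in\mathbf T_3,\ s'\le s}W_{js'}\big(\gamma_{s'}\varepsilon_{js'}-\psi(\gamma_{s'})\big),$$
and let $E_j$ be its final value. By Azuma's inequality, all $E_{j,s}\le e$. Also
$$\sum_s\gamma_sW_{js}\varepsilon_{js}=\log E_j+p\sum_s\psi(\gamma_s)+\delta_j',\qquad\delta'_j=\sum_s(W_{js}-p)\psi(\gamma_s).$$
The middle term lies in $[0,1]$ and does not depend on $j$. We have $|\delta'_j|\le1$. Since $(\bar\gamma_s^2)$ is flat, (5) gives $\sum_jw_j^\star|\delta'_j|\le Ch$.

Use these facts, (6), and $|e^x-1|\le C|x|$ for bounded $x$. The numerator of (12) has size at most
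$$C\Big|\sum_jw_j^\star\xi_je^{g_j}E_j\Big|+C\sqrt L\,(h+\chi), \tag{13}$$
with $\chi=0$ under (C1) or (C3).

**Step (iii): Reduce $e^{g}$ to a small fixed family.** Consider the vectors with entries $(\theta_{js}-\theta_{ja'})/(D_{a's}+2h)$, for $a'\in\{a,b\}$ and $s\in\mathbf T_3$. There are at most $2T$ of them. They are $\mathcal F_0$-measurable, with entries in $[-1,1]$. By (9), $g$ is a linear combination of them whose coefficients have absolute sum at most $C$.

Expand $e^{g_j}$ to order $k_0=\lceil\log\bar n\rceil$. The remainder is at most $1/\bar n\le h$. The truncated series is a linear combination of entrywise products $\phi$ of at most $k_0$ of these vectors, and its coefficients have absolute sum at most $e^C$. There are at most $(2T+1)^{k_0}\le e^{C\log^2\bar n}$ such products. It therefore suffices to show, for each fixed $\phi$, that outside a negligible event
$$\Big|\sum_jw_j^\star\phi_j\xi_jE_j\Big|\le Ch. \tag{14}$$

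**Step (iv): Prove (14).** Put $V_{js}=e^{\gamma_s\varepsilon_{js}-\psi(\gamma_s)}-1$, which has conditional mean zero. Since $W$ is binary,
$$\sum_jw_j^\star\phi_j\xi_jE_j=\sum_jw_j^\star\phi_j\xi_j+\sum_{s\in\mathbf T_3}\sum_jw_j^\star\phi_j\xi_jE_{j,s-1}W_{js}V_{js}.$$
The first sum has $\mathcal F_0$-measurable coefficients, so its size is at most $C\sqrt{L/m}\le Ch$.

The second sum is a martingale, because $\xi_j$ is known before $\mathbf T_3$. Insert the predictable indicator of $\{|\xi_j|\le\sqrt L,\ E_{j,s-1}\le e\}$, and replace $V_{js}$ by $V'_{js}=V_{js}\mathbf 1\{|\varepsilon_{js}|\le L\}$. Outside a negligible event, neither change alters the sum.

By Cauchy–Schwarz, the conditional mean of $V'_{js}$ has size at most $Ce^{-L^2/4}$. Centering thus changes the sum by less than $h$. Since $|V'_{js}|\le C\bar\gamma_s(1+|\varepsilon_{js}|)$, the centered terms are conditionally sub-Gaussian with parameters $C\sqrt L\,w_j^\star\bar\gamma_s$. The squares of these parameters sum to at most $C/m$. Azuma's inequality gives (14), and (13) then gives the lemma. ∎

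## Appendix B. Proof of Theorem 2

We put a prior on experiments under which the estimator fails with probability at least $3/8-o(1)$. The prior gives mass $o(1)$ to experiments that violate the assumptions. So some valid experiment has failure probability at least $1/3$. Outcomes under the other treatment are independent pure noise.

The main step is the following lemma, proved in Section B.3.

**Lemma 5** (Hiding a column). Partition the units into classes of size at most $B$. Fix numbers $g_s\in[-1,1]$ for $s\ne t$, with $g_s=0$ for $s\le T/12$. Independently draw a uniform sign $\omega$, traits $x_k\sim\mathrm{Unif}[-H,H]$, and $z_{ks}\sim\mathcal N(0,r^2)$. For unit $j$ in class $k$, set
$$\theta_{jt}=\omega x_k,\qquad\theta_{js}=x_kg_s+z_{ks}\quad(s\ne t).$$
Suppose $0<r\le1$ and $H^2=c_Br/\log\bar n$, for a small enough constant $c_B$. Then there is a policy with probabilities in $[1/4,3/4]$ under which every estimator satisfies
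$$\mathbb P(|\hat\theta_{it}-\theta_{it}|\ge H/5)\ge3/8-o(1).$$
This policy uses probability $1/2$ through time $T/12$. Afterwards, its probabilities for class $k$ at time $s$ depend only on $\omega$, $x_k$, $z_{ks}$, a seed drawn in advance, and the class's observations at time $t$.

The seeds are part of the prior. Once they are fixed, assignments are conditionally independent, as Assumption 1 requires.

**Time factors.** Let $M$ be a power of two with $K=M^d\ge100\bar n$. Let $\Gamma$ be the set of centers of the dyadic cubes of side $1/M$. Let $g(v)$ depend only on the first coordinate $v^{(1)}$. It equals $-1$ on $[0,\frac18]$, $0$ on $[\frac14,\frac34]$ and $1$ on $[\frac78,1]$, and is linear in between. Fix $v^\pm\in\Gamma$ with $g(v^\pm)=\pm1$, and set $v_t=v^\omega$.

For $s>T/12$, sample $v_s$ without replacement from $\Gamma\setminus\{v^\pm\}$. A binomial or hypergeometric variable $X$ obeys $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ [11]. Assumption 3 involves $O(n)$ counts, each with mean at least $cn^{2/(d+2)}$. So some realization satisfies its time requirement, and we fix one. For the remaining $s\ne t$, use distinct unused grid points with $g=0$. Put $g_s=g(v_s)$.

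The same bound shows that the unit factors drawn below satisfy their requirement with probability at least $1-1/n$.

### B.1 Proof of parts (a) and (b)

**Part (a).** Assume $\varrho>0$. Use singleton classes and $r=\varrho/(4\sqrt{\log\bar n})$. Draw the $u_j$ uniformly from $[0,1]^d$, and set
$$x_j=H(2u_j^{(1)}-1),\qquad f(u,v)=H(2u^{(1)}-1)\,g(v).$$
For large $n$, this $f$ is bounded and Lipschitz as required. With probability $1-o(1)$, all $|z_{js}|\le\varrho$, so Assumption 2 holds. Lemma 5 gives the claim.

**Part (b).** Take the least admissible $M$, and let $r=1/(40M\sqrt{\log\bar n})$. Draw $x_1,\dots,x_K$ independently from $\mathrm{Unif}[-H,H]$. Place them on $\Gamma$ so that they increase with the first coordinate, in uniformly random order within each slab. This defines a function $x(\cdot)$ on $\Gamma$ and a uniformly random bijection $k\mapsto\mathsf u_k$ with $x(\mathsf u_k)=x_k$.

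By the Dvoretzky–Kiefer–Wolfowitz inequality [15], the empirical distribution function of the $x_k$ is uniformly within $1/M$ of the true one, except with probability $2e^{-2M^{d-2}}$. This is $o(1)$ because $d\ge3$. On that event,
$$|x(u)-H(2u^{(1)}-1)|\le CH/M\qquad\text{for all }u\in\Gamma .$$

Draw $z(u,v)\sim\mathcal N(0,r^2)$ independently on $\Gamma\times\Gamma$, except that $z(\cdot,v^\pm)=0$. With probability $1-o(1)$, all $|z(u,v)|\le1/(10M)$. Distinct grid points are at least $1/M$ apart. So for large $n$ the function
$$f(u,v)=x(u)g(v)+z(u,v)$$
satisfies the bounds of Assumption 2 on $\Gamma\times\Gamma$. Extend it to $[0,1]^{2d}$ with the same Lipschitz constant, and clip it to $[-1,1]$.

Finally set $u_j=\mathsf u_j$, a uniform sample without replacement from $\Gamma$. The means have the law in Lemma 5 with $B=1$. Since $H\ge c\,\bar n^{-1/(2d)}\log^{-3/4}\bar n$, the claim follows. ∎

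### B.2 Proof of part (c)

Repeat the construction in (b) with the least power of two $M$ such that $M^d\ge100\bar n^{1+\epsilon}$. Give the units i.i.d. uniform labels $k(j)\in[K]$, and set $u_j=\mathsf u_{k(j)}$. Given $f$, the unit factors are then i.i.d. uniform on $\Gamma$.

Units with the same label form a class. Let $B=\lceil2/\epsilon\rceil$. Some class has more than $B$ members with probability at most $K(N/K)^{B+1}=o(1)$. Otherwise Lemma 5 applies, conditionally on the labels.

We now implement its policy from the observed history. The objects $x(\cdot)$, $z$, $(v_s)$, $\omega$ and the seeds, indexed by grid point and time, are fixed parameters of the experiment. Only the $u_j$ are unknown to the policy. At time $\lfloor T/12\rfloor$ it estimates each $u_j$ by least squares over $\Gamma$, using that unit's observations at times $s\ne t$. These have means $z(u_j,v_s)$.

With probability $1-o(1)$, every unit has at least $T/30$ such observations. A given wrong point is preferred with probability at most $e^{-\|e\|_2^2/8}$, where $e$ is the difference of the two mean vectors. Its entries are independent $\mathcal N(0,2r^2)$. Averaging over $z$ and taking a union bound, the probability of any decoding error is at most
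$$NK(1+r^2/2)^{-T/60}+o(1).$$
Our conditions give $\bar n^{2/d}\le n^{4/5}$, so $Tr^2\ge cn^{1/25}/\log n$. The error probability is therefore $o(1)$.

The policy follows Lemma 5 with the decoded points, using probability $1/2$ for any decoded class larger than $B$. It agrees with the policy of the lemma with probability $1-o(1)$. Finally, $H/5\ge\bar n^{-1/(2d)-\epsilon}$ for large $n$. ∎

### B.3 Proof of Lemma 5

Call the times $s\le T/12$ the first phase.

**Step (i): Choose a false trait.** In the first phase, only time $t$ involves $(\omega,x)$. Since $\omega x$ has the same law for both signs, the first-phase data are independent of $\omega$.

Suppose class $k$ has $n_k\le B$ observations at time $t$, with sum $\Sigma_k$. Given $\omega$ and the first-phase data, the traits are independent, and $x_k$ has density proportional to
$$\exp(\omega x\Sigma_k-n_kx^2/2)\qquad\text{on }[-H,H].$$
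Let $F_k$ be its distribution function, and set $\bar x_k=H(2F_k(x_k)-1)$. The $\bar x_k$ are conditionally i.i.d. uniform on $[-H,H]$. Therefore
$$(\text{first-phase data},\ \bar x)\ \text{ is independent of }\omega. \tag{15}$$

With probability $1-o(1)$, all observations at time $t$ have size at most $4\sqrt{\log\bar n}$. The exponent above then has size at most $5BH\sqrt{\log\bar n}\le1$. So $F_k$ is within $CBH\sqrt{\log\bar n}$ of the uniform distribution function, and
$$|\bar x_k-x_k|\le CBH^2\sqrt{\log\bar n}=\frac{CBc_B\,r}{\sqrt{\log\bar n}}. \tag{16}$$
For small $c_B$, this is also at most $H/20$.

**Step (ii): Select on the fine detail.** For $s>T/12$, put $\Delta_{ks}=(\bar x_k-x_k)g_s$ and
$$R=\exp\Big(\frac{\Delta_{ks}z_{ks}}{r^2}-\frac{\Delta_{ks}^2}{2r^2}\Big).$$
This is the density ratio of $\mathcal N(\Delta_{ks},r^2)$ to $\mathcal N(0,r^2)$ at $z_{ks}$. If $|R-1|>4^{-B}$, reset $R$ to 1. By (16), for small $c_B$ no reset occurs when $|z_{ks}|\le4r\sqrt{\log\bar n}$.

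Let the class have $b\le B$ members. We want its assignment vector to have law
$$Q_R=R\cdot\mathrm{Unif}\{0,1\}^b+(1-R)\,\delta_{\mathbf 0}.$$
In one coordinate,
$$\mathrm{Unif}\{0,1\}=\tfrac12\mathrm{Ber}(\tfrac14)+\tfrac12\mathrm{Ber}(\tfrac34),\qquad\delta_0=\tfrac32\mathrm{Ber}(\tfrac14)-\tfrac12\mathrm{Ber}(\tfrac34).$$
So $Q_R$ is a combination of product laws with probabilities in $\{\frac14,\frac34\}^b$. A product law with $l$ probabilities equal to $\frac14$ has weight
$$2^{-b}\big[R+(1-R)3^l(-1)^{b-l}\big].$$
These weights sum to one, and they are nonnegative because $|R-1|\le4^{-B}$. The policy uses its seed to choose one product law with these weights.

**Step (iii): The later data show the false trait.** Condition on $\omega$, $x$ and first-phase data satisfying (16). The data from different pairs $(k,s)$ are then independent. Let $\varphi_r$ be the $\mathcal N(0,r^2)$ density. For each nonzero assignment vector $e$ and $|z|\le4r\sqrt{\log\bar n}$,
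$$\mathbb P(\text{assignment}=e,\ z_{ks}\in dz)=2^{-b}R\,\varphi_r(z)\,dz=2^{-b}\varphi_r(z-\Delta_{ks})\,dz .$$
The zero vector reveals no outcome under the treatment. Both Gaussian laws put mass at most $\bar n^{-4}$ outside the stated range.

Define an *ideal experiment* with the same first phase. Afterwards its assignments are fair coins, and its means are $\bar x_kg_s+z'_{ks}$ with fresh $z'_{ks}\sim\mathcal N(0,r^2)$. For each $(k,s)$, the real and ideal data are within $2\bar n^{-4}$ in total variation. There are at most $\bar n^2$ pairs. Hence the two joint laws of $(\text{data},\omega,\bar x)$ are within $o(1)$.

By (15), $\omega$ is independent of $(\text{data},\bar x)$ in the ideal experiment. Let $k$ be the class of unit $i$. Given the data and $\bar x$, at least one of $\pm\bar x_k$ is at distance $|\bar x_k|$ or more from $\hat\theta_{it}$. Also $|\bar x_k|\ge H/4$ with probability $3/4$. So in the ideal experiment,
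$$\mathbb P(|\hat\theta_{it}-\omega\bar x_k|\ge H/4)\ge3/8 .$$
Transfer this to the real experiment and use $|\bar x_k-x_k|\le H/20$. ∎

## Appendix C. Proof of Corollary 1

**Upper bounds.** Under a safeguard, use the smallest dyadic $h$ allowed by Theorem 1. Otherwise, require also $h\ge\sqrt{\bar n^{-1/d}+\varrho}$. If no such $h\le1$ exists, the zero estimator suffices. Errors are always at most 4, so the exceptional event adds at most $C/n$ to the risk.

**Lower bounds.** Theorem 2(a,b) gives the square-root term for $\mathfrak R$. Part (b) is not needed for $d\le2$, since then $\bar n^{-1/(2d)}\le n^{-1/(d+2)}$. For the other terms, take $\pi\equiv1/2$, Gaussian noise and i.i.d. uniform factors. Then (C1) and (C2) hold, as does (C3) when the model is exact.

For the term $\varrho$, take $f=0$ and $\theta_{11}=\pm\varrho$, with all other means zero. This entry is unobserved with probability $1/2$, so the risk is at least $\varrho/2$.

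For the term $n^{-1/(d+2)}$, suppose $n=T$; otherwise exchange units and times. Put $h=T^{-1/(d+2)}$ and
$$f(u,v)=u^{(1)}(h-\|v\|_\infty)_+,\qquad b_s=(h-\|v_s\|_\infty)_+ .$$
Then $\mathbb E\sum_sb_s^2\le1$. For large $T$, with probability at least $1/2$ we have $\sum_sb_s^2\le4$ and some $b_s\ge h/2$.

Reveal all potential outcomes and all factors except $u_1$. Pair each value $u_1^{(1)}\in[0,\frac12]$ with $u_1^{(1)}+\frac12$. The two Gaussian laws of row 1 have means at Euclidean distance at most 1, so their total variation distance is at most $1/2$. The two values of $\theta_{1s}$ differ by at least $h/4$. Le Cam's two-point bound, averaged over the pairs, gives risk at least $ch$. ∎
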